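# Total variation pattern asymptotics for SLOPE and its robust versions in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hejný, Wallin and Bogdan found the limiting distribution of the SLOPE pattern for quadratic, Huber and quantile losses when the number $p$ of regressors is fixed. We treat growing $p$ under correlated Gaussian designs and describe the whole law of the estimator in total variation. When $p$ is proportional to the sample size $n$, no Gaussian model with constant parameters is accurate in general. We show that the estimator and a calibrated Gaussian model are nevertheless mutually contiguous, and we compute the correction to the likelihood. This determines the asymptotic probability of every set of patterns. For $s$-sparse signals, with $p$ possibly much larger than $n$, the calibrated model is accurate without correction up to an error of order $(s\log(ep/s)+\log n)/n$. Both results come from an exact density on the graph of the subdifferential.

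## 1. Introduction

Let $y=X\beta^0+\varepsilon$, where $X$ is an $n\times p$ matrix with rows $X_i$. For a convex loss $\rho$ and weights $\lambda_1\ge\dots\ge\lambda_p\ge0$, the SLOPE estimator [5] is

$$\hat\beta_n\in\operatorname*{argmin}_\beta\sum_{i=1}^n\rho(y_i-X_i^T\beta)+\sqrt n\,J_\lambda(\beta),\qquad J_\lambda(\beta)=\sum_{j=1}^p\lambda_j|\beta|_{(j)},$$

where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$. For the quadratic loss and suitable weights, it attains minimax rates [7, 8] and controls the false discovery rate (FDR) under orthogonal designs [5]. It also ties coefficients together. The ties are recorded by the pattern, which is closely related to the subdifferential of $J_\lambda$ [9].

**Definition 1.1.** The *pattern* of $b\in\mathbb R^p$ has $i$-th entry $\operatorname{sgn}(b_i)$ times the rank of $|b_i|$ among the distinct nonzero absolute values of $b$.

Put $\hat u_n=\sqrt n(\hat\beta_n-\beta^0)$. The main theorem of Hejný, Wallin and Bogdan [1], which builds on Knight and Fu [6], concerns fixed $p$. For the losses considered here, it states that $\hat u_n$ and its pattern converge weakly to

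$$\hat u=\operatorname*{argmin}_u\ \tfrac{\gamma_0}2u^TCu-u^TW+J_\lambda'(\beta^0;u),\qquad W\sim\mathcal N(0,\tau_0^2C),$$

and its pattern. Here $C$ is the covariance of $X_i$, and $\gamma_0,\tau_0$ depend on the loss and the noise. Later work covers other penalties, losses and models [2, 3, 4], still for fixed $p$. The high-dimensional case is raised as a further direction in [1].

In high dimensions, the natural comparison is with the *Gaussian model*

$$\hat u(\gamma,\tau)=\operatorname*{argmin}_u\ \tfrac\gamma2u^TCu-u^TW+J_\lambda(\theta+u),\qquad W\sim\mathcal N(0,\tau^2C),\quad\theta=\sqrt n\beta^0,$$

where $(\gamma,\tau)$ solves the state evolution equations. This comparison is established for robust regression [10, 11, 12], for SLOPE [13], and for the Lasso with correlated design [14]. See [15] for individual coordinates and [16] for non-Gaussian data. These results concern Lipschitz functionals, low-dimensional projections, or particular statistics such as the support size. They do not give the probability of a general set of patterns.

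We prove two results that apply to all events at once.

* **Proportional dimension (Theorem 4.1).** For $p\asymp n$, the law of $\hat u_n$ is asymptotically that of the Gaussian model reweighted by an explicit factor $\mathcal L_n$. The two laws are mutually contiguous. This covers the three losses of [1] at every ratio $p/n$.
* **Sparse signals (Theorem 5.1).** With effective dimension $d=s\log(ep/s)+\log n$, the total variation distance to the Gaussian model is $O(d/n)$. For fixed $p$, the convergence in [1] holds in total variation at rate $1/n$.

We assume more about the data than [1] does: the design is Gaussian and the noise has a smooth density. The loss need not be differentiable.

Several ingredients are borrowed. Studying the estimator jointly with its subgradient follows Zhou [17]. Density approximations for M-estimators are classical in fixed dimension [18]. A lifted Kac–Rice formula is used in [19] to obtain exponential rates for smooth problems. We also use the second-order Stein formula [20]. Our contribution is to evaluate such a density, for nonsmooth losses and penalties, up to a factor $1+o(1)$.

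### 1.1 Overview

Section 2 describes the Gaussian model, and Section 3 derives the exact density. Section 4 proves the main result, Theorem 4.1. Section 5 treats sparse signals. The Appendix contains the existence proof for the calibration, two technical lemmas and a lower bound.

## 2. The Gaussian model

Fix $L\ge1$. We assume the following throughout.

**(A1)** The $X_i$ are i.i.d. $\mathcal N(0,C)$, where $C$ has unit diagonal and eigenvalues in $[1/L,L]$. The $\varepsilon_i$ are i.i.d., independent of $X$, with density $f=e^{-V}$, where $V\in C^2$ and $|V''|\le L$.

**(A2)** The loss is convex and $\rho\ge\rho(0)=0$. Its right derivative satisfies $|\psi(x)-\psi(x')|\le L(1+|x-x'|)$ and $\mathbb E\psi(\varepsilon_1)^6\le L$. The constants
$$\gamma_0=\int f\,d\psi=\mathbb E[\psi(\varepsilon_1)V'(\varepsilon_1)],\qquad\tau_0=(\mathbb E\psi(\varepsilon_1)^2)^{1/2}$$
are at least $1/L$.

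Gaussian, logistic and Student errors satisfy (A1). If the minimizer is not unique or does not exist, $\hat\beta_n$ is chosen in any measurable way. We write $c$ and $K$ for small and large constants. The densities of $\mathcal N(0,1)$, $\mathcal N(0,\sigma^2\mathbb I_p)$ and $\mathcal N(0,\Sigma)$ are $\phi$, $\phi_\sigma$ and $\phi(\cdot\,;\Sigma)$.

### 2.1 Subdifferential and pattern

Let $\Lambda_l=\lambda_1+\dots+\lambda_l$. Then $z\in\partial J_\lambda(b)$ if and only if

$$\sum_{j\le l}|z|_{(j)}\le\Lambda_l\ \text{ for all }l,\qquad\langle z,b\rangle=J_\lambda(b).\tag{1}$$

If $b$ has $\hat s$ nonzero entries, the corresponding $|z_i|$ sum to $\Lambda_{\hat s}$, so each is at least $\lambda_{\hat s}$.

From now on, except in the Appendix, we use whitened coordinates:
$$A=XC^{-1/2}/\sqrt n,\qquad h(u)=J_\lambda(\theta+C^{-1/2}u).$$
Thus $C^{1/2}\hat u_n$ minimizes $\sum_i\rho(\varepsilon_i-(Au)_i)+h(u)$.

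Since $h$ is polyhedral, $\mathbb R^p$ splits into finitely many relatively open cells $\mathcal F$ on which $\partial h$ is constant. The direction spaces of $\mathcal F$ and $\partial h(\mathcal F)$ are orthogonal complements. Let $k$ be the dimension of the cell containing $u$, let $B$ be a $p\times k$ orthonormal basis of its direction space, and put $P=BB^T$. If $\lambda_p>0$, then $k\le\hat s$. If the weights also decrease strictly, $k$ is the number of nonzero clusters.

Equip the graph $\mathcal M=\bigcup\mathcal F\times\partial h(\mathcal F)$ with Lebesgue measure on each piece. For $\gamma>0$, the map $(u,z)\mapsto t=z+\gamma u$ is a bijection from $\mathcal M$ to $\mathbb R^p$ with Jacobian $\gamma^k$. Its inverse is Lipschitz, with
$$u(t)=\operatorname*{argmin}_u\{\gamma\|u\|^2/2-\langle t,u\rangle+h(u)\},\qquad\nabla u=P/\gamma\ \text{ a.e.}$$
The Gaussian model takes $t\sim\mathcal N(0,\tau^2\mathbb I_p)$. Its law $\mathbb Q_{\gamma,\tau}$ on $\mathcal M$ therefore has density
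$$q_{\gamma,\tau}(u,z)=\gamma^k\phi_\tau(z+\gamma u).$$

For a Lipschitz vector field $\xi$, put $\mathfrak d(\xi)=\langle t,\xi\rangle/\tau^2-\operatorname{div}\xi$. Stein's formula and [20, Theorem 2.1] give

$$\mathbb E\,\mathfrak d(\xi)=0,\qquad\mathbb E\,\mathfrak d(\xi)^2=\mathbb E\|\xi\|^2/\tau^2+\mathbb E\operatorname{tr}[(\nabla\xi)^2].\tag{2}$$

For $\gamma,\tau\asymp1$, the Gaussian Poincaré inequality and (2) with $\xi=u$ yield

$$\operatorname{Var}\|u\|^2+\operatorname{Var}\langle t,u\rangle+\operatorname{Var}k\lesssim\mathbb E[\|u\|^2+k+\|Pt\|^2].\tag{3}$$

### 2.2 Calibration

For $\kappa>0$, every $w\in\mathbb R$ can be written uniquely as $e+\kappa v$ with $v\in\partial\rho(e)$. Write $v=\psi_\kappa(w)$. Then $|\psi_\kappa|\le|\psi|$ and $0\le\kappa\psi_\kappa'\le1$. The identity $\psi_{\kappa+x}(w+x\psi_\kappa(w))=\psi_\kappa(w)$ shows that $\psi_\kappa(w)$ is locally Lipschitz in $(\kappa,w)$ and that

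$$\partial_\kappa\psi_\kappa=-\psi_\kappa\psi_\kappa'\quad\text{a.e.}\tag{4}$$

The *scalar model* with parameters $(\kappa,\omega)$ is
$$w=\varepsilon_1+\omega\zeta,\qquad v=\psi_\kappa(w),\qquad\iota\mid\varepsilon_1,\zeta\sim\operatorname{Bernoulli}(\kappa\psi_\kappa'(w)),$$
where $\zeta\sim\mathcal N(0,1)$ is independent of $\varepsilon_1$. Let $f_\omega=e^{-V_\omega}$ be the density of $w$, and set
$$\Gamma(\kappa,\omega)=\mathbb E\psi_\kappa'(w),\qquad\mathcal T(\kappa,\omega)=(\mathbb Ev^2)^{1/2}.$$
Note that $\mathbb E\iota=\kappa\Gamma$ and $\mathbb E[\zeta v]=\omega\Gamma$.

**Definition 2.1.** The parameters $(\gamma,\tau,\kappa,\omega)$ are *calibrated* if, with expectations under $\mathbb Q_{\gamma,\tau}$,
$$\gamma=\Gamma(\kappa,\omega),\quad\tau=\mathcal T(\kappa,\omega),\quad n\omega^2=\mathbb E\|u\|^2,\quad n\kappa\tau^2=\mathbb E\langle t,u\rangle.$$

These are finite-sample versions of the equations in [10–14]. By (2), the last one says that $\mathbb Ek=n\gamma\kappa$.

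**Proposition 2.2.** Let $\rho$ be a fixed quadratic, Huber or quantile loss, and let $f$ be fixed with finite variance. Suppose that $p/n$ and all $\lambda_j$ lie in $[1/L,L]$, and that $\|\beta^0\|\le L$. Then calibrated parameters exist in a compact subset of $(0,\infty)^4$ that does not depend on $n$.

The proof is in Appendix A.1.

## 3. The exact density

The optimality conditions are

$$A^Tv=z\in\partial h(u),\qquad v_i\in\partial\rho(e_i),\qquad e=\varepsilon-Au.\tag{5}$$

Write $\sigma=\|v\|/\sqrt n$ and $\bar v=v/\|v\|$, and let $A_I$ consist of the rows indexed by $I$.

**Lemma 3.1.** Restricted to the event that (5) has a unique solution and that $v\ne0$, the law of $(u,z)$ has density

$$q_n(u,z)=\sum_{|I|=k}\int\phi_\sigma(z)\,\mathbb E\big[f^{\otimes n}(e+Au)\det(A_IB)^2\,\big|\,A^Tv=z\big]\prod_{i\in I}dv_i\prod_{i\notin I}de_i.\tag{6}$$

Here each $(e_i,v_i)$ runs along the graph of $\partial\rho$, and $v\ne0$.

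*Proof.* Parametrize by $t=u+z$ and $w=e+v$. Then (5) says that
$$F(t,w)=(z-A^Tv,\ e+Au-\varepsilon)=0.$$
The zero set is convex, being an affine image of the set of saddle points of a convex–concave function. With $D=\operatorname{diag}(\psi_1'(w_i))$,
$$\nabla F=\begin{pmatrix}\mathbb I-P&-A^TD\\AP&\mathbb I-D\end{pmatrix},\qquad\det\nabla F=\sum_{|I|=k}\det(A_IB)^2\prod_{i\in I}D_{ii}\prod_{i\notin I}(1-D_{ii}).$$
Indeed, the determinant is affine in each $D_{ii}$, and the formula is immediate when all $D_{ii}\in\{0,1\}$.

Fix $j$ and all rows of $A$ except the $j$-th. On the open set $\{v_j\ne0\}$, the equation $F=0$ is equivalent to
$$A_j=v_j^{-1}\Big(z-\sum_{i\ne j}v_iA_i\Big),\qquad\varepsilon=e+Au.$$
This defines a locally Lipschitz map $(t,w)\mapsto(A_j,\varepsilon)$ between spaces of equal dimension. Its absolute Jacobian is $|v_j|^{-p}\det\nabla F$. By the area formula, almost every fibre is countable. Hence, almost surely, a zero with $v\neq0$ is the only zero, by convexity.

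Now partition $\{v\ne0\}$ according to the first $j$ with $v_j\ne0$, and apply the area formula on each part. The density of $A_j$ times $|v_j|^{-p}$ is the conditional density of $A^Tv$ at $z$, given the other rows. Integrating over those rows gives (6), because $D_{ii}\,dw_i=dv_i$ and $(1-D_{ii})\,dw_i=de_i$. ∎

We next express (6) through the two models of Section 2. Fix $(u,z)$ with $u\neq0$ and *any* $\gamma,\kappa>0$. Put $t=z+\gamma u$ and $\omega_*=\|u\|/\sqrt n$. Take $n$ independent copies of the scalar model $(\kappa,\omega_*)$, and let $I=\{i:\iota_i=1\}$. Let $\pi$ be the conditional density of $\langle\zeta,\bar v\rangle$ given $w$, and define
$$\delta=\frac{\langle t,u\rangle-n\kappa\sigma^2}{\sigma\|u\|},\qquad\zeta_0=\frac{\gamma\|u\|}\sigma-\delta,$$
$$\mathcal D=\frac{n^k}{k!}\,\mathbb E\big[\det(A_IB)^2\,\big|\,w,I,\langle\zeta,\bar v\rangle=\zeta_0\big].$$
In the last expectation, given $\zeta$, the matrix $A$ has its Gaussian law conditioned on $A^Tv=z$ and $Au=\kappa v-\omega_*\zeta$.

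Write $q_n(u,z;\mathcal B)$ for the part of (6) with $\sigma\in\mathcal B\subset(0,\infty)$, and $\operatorname{Poi}_\mu(k)=e^{-\mu}\mu^k/k!$.

**Proposition 3.2.** For all $\gamma,\kappa>0$,

$$q_n(u,z;\mathcal B)=\frac1{\operatorname{Poi}_{n\gamma\kappa}(k)}\,\mathbb E\Big[\mathbf 1\{|I|=k,\ \sigma\in\mathcal B\}\ q_{\gamma,\sigma}(u,z)\,\frac{\pi(\zeta_0)}{\phi(\delta)}\,\mathcal D\Big].\tag{7}$$

*Proof.* Given $A^Tv=z$, we have $Au=\kappa v-\omega_*\zeta$, where $\langle\zeta,\bar v\rangle=\zeta_0$ and the component $\zeta^\perp$ orthogonal to $v$ is standard normal. Also $e+Au=w-\omega_*\zeta$, with $w=e+\kappa v$. By Bayes' formula, the conditional expectation in (6) equals
$$f_{\omega_*}^{\otimes n}(w)\,\frac{\pi(\zeta_0)}{\phi(\zeta_0)}\,\frac{k!}{n^k}\,\mathcal D.$$
The measure in (6) is $\kappa^{-k}\,\mathbb P[I\mid w]\,dw$. Finally, expanding the squares gives
$$\|z\|^2/\sigma^2-\zeta_0^2=\|t\|^2/\sigma^2-\delta^2-2n\gamma\kappa.$$
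Substituting these three expressions proves (7). ∎

Call a positive function $g$ *$K$-regular* if $\log g(x)+Kx^2/2$ is convex. By Hölder's inequality, mixtures of such functions are $K$-regular. Integrating the tangent-line bound gives

$$g(x)\exp\big((g'/g)(x)^2/2K\big)\le\sqrt{K/2\pi}\int g.\tag{8}$$

So $K$-regular densities are uniformly bounded and uniformly Lipschitz. Given $w$, the $\zeta_i$ are independent, with densities proportional to $\phi(\zeta_i)f(w_i-\omega_*\zeta_i)$. Hence the density $\pi$ is $(1+L\omega_*^2)$-regular. The same holds for the contribution to $\pi$ of any event determined by $(w,I,\zeta^\perp)$.

## 4. Pattern distribution in proportional dimension

In this section $\rho$ and $f$ are fixed, while $p,C,\lambda,\beta^0$ depend on $n$. We assume:

**(P)** We have $p/n\in[1/L,L]$ and $\lambda_p\ge1/L$. The parameters $(\gamma,\tau,\kappa,\omega)$ are calibrated and stay in a compact subset of $(0,\infty)^4$.

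Proposition 2.2 verifies (P) for the three standard losses. Put $m=\gamma\kappa$ and $r=(\gamma\omega/\tau)^2$.

The correction depends on three statistics of the Gaussian model. With $t=z+\gamma u$, they are
$$Z=\frac1{\sqrt n}\begin{pmatrix}k-\gamma\langle t,u\rangle/\tau^2\\\|t\|^2/\tau^2-p\end{pmatrix},\qquad Y=\sqrt n\begin{pmatrix}\langle t,u\rangle/(n\kappa\tau^2)-1\\\tfrac12\big(\|u\|^2/(n\omega^2)-1\big)\end{pmatrix},$$
and the Gram matrix $G$ of $Pu/\|u\|$ and $Pt/(\sqrt n\tau)$. We set $G=0$ if $u=0$.

From the scalar model we take
$$H=\mathbb E\big[\iota\,(v/\tau,\zeta)^T(v/\tau,\zeta)\big],\qquad\Omega=\operatorname{Cov}\Big(\frac\iota m,\ \frac{\zeta v}{\gamma\omega},\ \frac{v^2}{2\tau^2}\Big).$$
Let $\Sigma_0$ be the covariance of the last two coordinates of $\mathcal N(0,\Omega)$, conditionally on the difference of the first two being zero. Define
$$\mathsf R(G)=\begin{pmatrix}-G_{12}\sqrt r/m&G_{22}/m-1\\-G_{11}&G_{12}/\sqrt r\end{pmatrix},\qquad\mathsf S=\begin{pmatrix}-H_{12}/\sqrt r&H_{22}/m-1\\-H_{11}&H_{12}\sqrt r/m\end{pmatrix},$$
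$$\mathcal I=\begin{pmatrix}m+r&-2m\\-2m&2p/n\end{pmatrix},\qquad\mathsf E=\begin{pmatrix}r/m&-2\\0&0\end{pmatrix},\qquad\mathsf B=\mathbb I-\mathsf{SE},$$
$$\Sigma=\Sigma_0+\mathsf B\big(\mathcal I^{-1}-\operatorname{diag}(1/\mathcal I_{11},0)\big)\mathsf B^T.$$
Here $Z$ and $\mathcal I$ are the normalized score and information for $(\log\gamma,\log\tau)$. With $\hat a=\mathcal I^{-1}Z$, put

$$\mathcal J(G)=\det(\mathbb I-\mathsf S\mathsf R(G)),\qquad\mathcal L_n=\mathcal J(G)\,\frac{\phi(\mathsf B\hat a-\mathsf SY;\Sigma)}{\phi(\hat a;\mathcal I^{-1})}.\tag{9}$$

**Theorem 4.1.** Assume (A1), (A2) and (P). Then the SLOPE minimizer is unique with probability tending to one. The laws of $\hat u_n$ and $\hat u(\gamma,\tau)$ are mutually contiguous, and
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal A}\Big|\mathbb P[\hat u_n\in\mathcal A]-\mathbb E\big[\min(\mathcal L_n,M)\,\mathbf 1\{\hat u(\gamma,\tau)\in\mathcal A\}\big]\Big|=0,$$
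where $\mathcal A$ ranges over all Borel subsets of $\mathbb R^p$.

The proof bounds the likelihood ratio from below by $\mathcal L_n$, and then shows that this lower bound carries all the mass. We start with the algebra.

For a positive semidefinite $2\times2$ matrix $G$ with $G_{11}<1$ and first column $g$, write $\tilde G=G+gg^T/(1-G_{11})$. If $G$ is the Gram matrix of $(x_1,x_2)$, then $\tilde G$ is their Gram matrix in the inner product given by $(\mathbb I-x_1x_1^T)^{-1}$.

**Lemma 4.2.**

1. The matrices $H,\Omega$ are continuous in the parameters, and $\mathsf S$ is the Jacobian of $(\log\Gamma,\log\mathcal T)$ with respect to $(\log\kappa,\log\omega)$.
2. The matrices $H,\Omega,\mathcal I$ are uniformly positive definite, and $H_{11}\le1-c$.
3. For $G\succeq0$ with $G_{11}<1$,
$$\mathcal J(G)=(1-G_{11})(1-H_{11})\det\big(\mathbb I+m^{-1}\tilde H\operatorname{adj}\tilde G\big).\tag{10}$$
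Moreover, $\mathcal J(G)\ge c$ for all $G\succeq0$ with $G_{11}\le1$.

*Proof.* (1) The function $\kappa\psi_\kappa'$ is bounded and weak-* continuous in $\kappa$, which gives continuity. For the Jacobian, differentiate $\Gamma=\mathbb E[\zeta v]/\omega$ and $\mathcal T^2=\mathbb Ev^2$, using (4).

(2) The variable $\zeta$ has a density given $(w,\iota)$. The variable $v$ has a density given $\iota=1$, because $\psi_\kappa'\,dw=dv$. Also $\mathbb E[(1-\iota)v^2]>0$, because $(1-\kappa\psi_\kappa')\,dw=de$. These facts give $H_{11}<1$ and rule out null directions of $H$ and $\Omega$. Compactness makes the bounds uniform.

Next, $\det\mathcal I=2m(p/n-m)+2(rp/n-m^2)$. Both terms are nonnegative, by $k\le p$ and Cauchy–Schwarz. If both tended to zero, so would
$$\mathbb E\|z\|^2/(n\tau^2)=p/n-2m+r.$$
This is impossible, since $\|z\|^2\gtrsim k$ by (1), and $\mathbb Ek=nm$.

(3) Both sides of (10) expand to
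$$(1-G_{11})(1-H_{11})+\frac{G_{11}(H_{22}-\det H)+H_{11}(G_{22}-\det G)-2G_{12}H_{12}}m+\frac{\det G\det H}{m^2}.$$
Since $\operatorname{tr}(\tilde H\operatorname{adj}\tilde G)\ge\lambda_{\min}(H)\tilde G_{11}$, formula (10) gives
$$\mathcal J(G)\ge(1-H_{11})\big[1-G_{11}+m^{-1}\lambda_{\min}(H)G_{11}\big].$$
The case $G_{11}=1$ follows by continuity. ∎

By (2) and (3), $(Z,Y,G)$ is tight under $\mathbb Q_{\gamma,\tau}$. It suffices to prove the theorem along subsequences on which this triple converges in law and $(\gamma,\tau,\kappa,\omega,p/n)$ converges. Let $\mathcal L$ be the function (9) with the limiting coefficients.

For $a\in\mathbb R^2$, set $\gamma_a=\gamma e^{a_1/\sqrt n}$ and $\tau_a=\tau e^{a_2/\sqrt n}$. Let $Y_a$ be $Y$ computed with $z+\gamma_au$ and $\tau_a$ in place of $t$ and $\tau$. Taylor expansion gives

$$\log\frac{q_{\gamma_a,\tau_a}}{q_{\gamma,\tau}}=a^TZ-\tfrac12a^T\mathcal Ia+o(1),\qquad Y_a=Y+\mathsf Ea+o(1),\tag{11}$$

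uniformly for bounded $a,Z,Y$.

### 4.1 The local density

**Proposition 4.3.** Along any sequence of points of $\mathcal M$ for which $(Z,Y,G)$ converges,
$$\liminf q_n/q_{\gamma,\tau}\ge\mathcal L(Z,Y,G).$$

*Proof.* Fix $a_2\in\mathbb R$ and $\epsilon>0$. Choose $a_1$ so that $(\mathcal Ia)_1=Z_1$, and put $\Psi=\mathsf Ba-\mathsf SY$. We apply (7) with parameters $\gamma_a$ and $\kappa_*=k/(n\gamma_a)$, and with
$$\mathcal B=\{\sigma:\ a_2\le\sqrt n\log(\sigma/\tau)<a_2+\epsilon\}.$$

*Step 1: the explicit factors.* The choice of $a_1$ gives
$$k-\gamma_a\langle z+\gamma_au,u\rangle/\tau_a^2=o(\sqrt n).$$
Hence $\delta=O(\epsilon)+o(1)$ on $\mathcal B$, and
$$\sqrt n\big(\log(\kappa_*/\kappa),\ \log(\omega_*/\omega)\big)^T=Y+\mathsf Ea+o(1).$$
By Lemma 4.2(1), the values $\Gamma_*,\mathcal T_*$ at $(\kappa_*,\omega_*)$ satisfy

$$\sqrt n\big(\log(\gamma_a/\Gamma_*),\ \log(\tau_a/\mathcal T_*)\big)^T\to\Psi.\tag{12}$$

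Also $1/\operatorname{Poi}_k(k)\sim\sqrt{2\pi nm}$, and (11) evaluates $q_{\gamma_a,\sigma}/q_{\gamma,\tau}$ up to a factor $e^{O(\epsilon)+o(1)}$.

*Step 2: a local limit.* Let $U$ be the centered sum of the vectors
$$\big(\iota_i/m,\ \zeta_iv_i/(\gamma\omega),\ v_i^2/(2\tau^2)\big),$$
divided by $\sqrt n$. By (12), the constraints $|I|=k$, $\langle\zeta,\bar v\rangle=\zeta_0$ and $\sigma\in\mathcal B$ read, up to $o(1)$,
$$U_1=\Psi_1,\qquad U_2=\Psi_1+O(\epsilon),\qquad U_3\in[\Psi_2,\Psi_2+\epsilon).$$
By the de Moivre–Laplace theorem, $m\sqrt n\,\mathbb P[|I|=k]\to\phi(\Psi_1;\Omega_{11})$.

Given $I$, the summands form two independent i.i.d. samples with bounded third moments. Regression on a binary variable is linear. So Lyapunov's theorem shows that $(U_2,U_3)$ tends to the conditional law under $\mathcal N(0,\Omega)$, given that the first coordinate is $\Psi_1$.

Given $w$, the variable $U_2$ is $(\gamma\omega/\sigma)\langle\zeta,\bar v\rangle$ plus a constant. By (8), the sub-densities of $U_2$ on $\{\sigma\in\mathcal B\}$ are uniformly Lipschitz. Their weak convergence therefore implies uniform convergence. We obtain
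$$m\sqrt{nr}\ \mathbb E\big[\mathbf 1\{|I|=k,\sigma\in\mathcal B\}\,\pi(\zeta_0)\big]=\epsilon\,\phi\big((\Psi_1,\Psi_1,\Psi_2);\Omega\big)+O(\epsilon^2)+o(1).$$

*Step 3: the determinant.* Put
$$\bar u=\frac u{\|u\|},\qquad\bar\zeta=\frac{\zeta^\perp+\zeta_0\bar v}{\sqrt n},\qquad\bar t=\frac{z+\gamma_au}{\sqrt n\sigma}-\frac{\delta\bar u}{\sqrt n}.$$
The conditioned matrix in the definition of $\mathcal D$ is
$$A=\bar v\bar t^T-\bar\zeta\bar u^T+(\mathbb I-\bar v\bar v^T)\,A'\,(\mathbb I-\bar u\bar u^T),$$
where $A'$ has independent $\mathcal N(0,1/n)$ entries.

For a deterministic $k\times k$ matrix $N$ and a standard Gaussian matrix $N'$, orthogonality of the minors of $N'$ gives
$$\mathbb E\det(N+N')^2=\sum_j(k-j)!\,\mathrm e_j(N^TN)\ge k!\det(\mathbb I+N^TN/k),$$
where $\mathrm e_j$ is the $j$-th elementary symmetric function of the eigenvalues. Apply this after standardizing the row and column covariances of $A_IB$.

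It follows that, given $\zeta$, the quantity $n^k\,\mathbb E\det(A_IB)^2/k!$ is at least the polynomial (10) with three substitutions:

* $m$ is replaced by $k/n$;
* $G$ is replaced by the Gram matrix of $(P\bar u,P\bar t)$, which is $G+o(1)$;
* $H$ is replaced by the Gram matrix $\hat H$ of $(\bar v_I,\bar\zeta_I)$.

Singular covariances are covered by continuity.

On $\{\sigma\in\mathcal B\}$ we have $\langle\zeta,\bar v\rangle-\zeta_0=O_P(1)$. The law of large numbers then gives $\hat H\to H$ in probability, given $I$. The event $\{\|\hat H-H\|>\epsilon\}$ is determined by $(w,I,\zeta^\perp)$. By (8), its contribution to $\pi(\zeta_0)$ is at most a constant times its conditional probability. For a lower bound, we may therefore replace $\mathcal D$ by $\mathcal J(G)-O(\epsilon)$.

*Step 4: summation.* Sum over $a_2\in\epsilon\mathbb Z\cap[-M,M]$. Let $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$. This gives
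$$\liminf\frac{q_n}{q_{\gamma,\tau}}\ge\mathcal J(G)\,\frac{2\pi}{\sqrt{mr}}\int e^{a^TZ-a^T\mathcal Ia/2}\,\phi\big((\Psi_1,\Psi_1,\Psi_2);\Omega\big)\,da_2.$$
By (2) in dimension one, $\operatorname{Var}(\iota-\kappa\zeta v/\omega)=m+m^2/r$. So the difference of the first two coordinates of $\mathcal N(0,\Omega)$ has variance $\mathcal I_{11}/(mr)$. The lower bound becomes
$$\mathcal J(G)\sqrt{2\pi/\mathcal I_{11}}\int e^{a^TZ-a^T\mathcal Ia/2}\,\phi(\mathsf Ba-\mathsf SY;\Sigma_0)\,da_2.$$
On the line of integration, $a=\hat a+x(-\mathcal I_{12}/\mathcal I_{11},1)^T$. The exponent equals $\hat a^T\mathcal I\hat a/2-x^2\det\mathcal I/(2\mathcal I_{11})$. Gaussian integration in $x$ gives (9). ∎

### 4.2 The total mass

We do not need $Y$ to be asymptotically normal, or $G$ to have a deterministic limit.

**Proposition 4.4.** For the weak limit $(Z,Y,G)$, we have $\mathbb E\mathcal L(Z,Y,G)=1$.

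*Proof.* Realize all the models $\mathbb Q_{\gamma_a,\tau_a}$ with one standard normal vector $g$, by solving $z_a+\gamma_au_a=\tau_ag$ on $\mathcal M$. For almost every $(g,a)$,

$$\sqrt n\,\partial_{a_1}u_a=-Pu_a,\qquad\sqrt n\,\partial_{a_2}u_a=\tau_aPg/\gamma_a.\tag{13}$$

Thus $u_a-u_0$ and $z_a-z_0$ are $O_P(1)$, uniformly on $|a|\le M$. Together with (2), this shows that $(Z,Y)$ is also tight under $\mathbb Q_{\gamma_a,\tau_a}$. By (11), this law is contiguous to $\mathbb Q_{\gamma,\tau}$. By Le Cam's third lemma, the limit of $(Y,G)$ under it is obtained by weighting with $e^{a^TZ-a^T\mathcal Ia/2}$.

Consider the random map $\Phi_n(a)=a-\mathsf SY_a(u_a,z_a)$, which is Lipschitz on $|a|\le M$. By (13),
$$\nabla\Phi_n(a)=\mathbb I-\mathsf S\mathsf R\big(G(u_a,z_a)\big)+o_P(1),$$
uniformly over almost all such $a$. With probability tending to one, all these $G$ lie in the convex compact set
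$$\{G\succeq0:\ G_{11}\le1,\ G_{22}\le2L\}.$$
Since $\mathsf R$ is affine, Lemma 4.2(3) shows that every average of the gradients has a uniformly bounded inverse. Hence
$$|\Phi_n(a)-\Phi_n(a')|\ge c|a-a'|,$$
with $c$ independent of $M$. By invariance of domain, the image of the ball $|a|\le M$ contains the ball of radius $cM$ about $\Phi_n(0)$. Moreover, $\Phi_n(0)$ is tight.

Let $F\ge0$ be continuous with compact support. On the event just described, the area formula gives
$$\int_{|a|\le M}F(\Phi_n(a))\det\nabla\Phi_n(a)\,da\le\int F,$$
with equality when the image contains the support of $F$. Take expectations on this event, and let $n\to\infty$ and then $M\to\infty$. Using (11), we obtain

$$\mathbb E\int\mathcal J(G)\,F(\mathsf Ba-\mathsf SY)\,\frac{\phi(a-\hat a;\mathcal I^{-1})}{\phi(\hat a;\mathcal I^{-1})}\,da=\int F.\tag{14}$$

Define a measure on $\mathbb R^2$ by
$$\nu(dx)=\mathbb E\big[\mathcal J(G)\,\mathbf 1\{\mathsf B\hat a-\mathsf SY\in dx\}\big/\phi(\hat a;\mathcal I^{-1})\big].$$
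Equation (14) says that $\nu*\mathcal N(0,\mathsf B\mathcal I^{-1}\mathsf B^T)$ is Lebesgue measure. The same is then true of $\nu*\mathcal N(0,Q)$, where $Q=\mathbb I+\mathsf B\mathcal I^{-1}\mathsf B^T$. This identifies the Laplace transform of $\phi(x;Q)\nu(dx)$ with that of $\mathcal N(0,Q)$. So $\nu$ is itself Lebesgue measure, and
$$\mathbb E\mathcal L=\int\phi(x;\Sigma)\,\nu(dx)=1.\qquad∎$$

*Proof of Theorem 4.1.* Work under $\mathbb Q_{\gamma,\tau}$ and put $R_n=q_n/q_{\gamma,\tau}$, so that $\mathbb ER_n\le1$. Proposition 4.3 and tightness give $(\mathcal L_n-R_n)_+\to0$ in probability. Hence $\min(R_n,\mathcal L_n)$ converges in law to $\mathcal L$. By Fatou's lemma and Proposition 4.4, its mean tends to one.

It follows that $\mathbb ER_n\to1$, that $R_n-\mathcal L_n\to0$ in probability, and that $R_n$ is uniformly integrable. The first fact gives uniqueness, by Lemma 3.1. Together they give the asserted approximation. Finally, $R_n$ converges in law to an almost surely positive variable of mean one, which gives mutual contiguity. ∎

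### 4.3 Patterns and false discoveries

**Corollary 4.5.** Let $\hat b=\theta+\hat u(\gamma,\tau)$. Under the assumptions of Theorem 4.1:

1. For any sets $\mathfrak A_n$ of patterns, $\mathbb P[\mathbf{patt}(\hat\beta_n)\in\mathfrak A_n]\to1$ if and only if $\mathbb P[\mathbf{patt}(\hat b)\in\mathfrak A_n]\to1$.
2. With FDP denoting the false discovery proportion, $\operatorname{FDR}(\hat\beta_n)-\mathbb E[\min(\mathcal L_n,M)\operatorname{FDP}(\hat b)]$ vanishes as $n\to\infty$ and then $M\to\infty$.
3. If the weights decrease strictly, $\hat\beta_n$ has $n\gamma\kappa+O_P(\sqrt n)$ nonzero clusters.

*Proof.* Part 1 is contiguity. Part 2 holds because $0\le\operatorname{FDP}\le1$. Part 3 follows from (3) and contiguity. ∎

**Remark 4.6.** The proof of Theorem 4.1 uses only two properties of the penalty: $h$ is polyhedral, and $\mathbb E\|z\|^2\gtrsim n$. It applies to any finite convex penalty with these properties and a calibration as in (P).

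## 5. Pattern convergence for sparse signals

Fix $q_0\in(0,1)$, and let $\lambda_j^{BH}$ be the standard normal quantile of order $1-jq_0/(2p)$. In this section, constants depend only on $L$ and $q_0$.

**(S)** The weights satisfy $\lambda_j^2\le L\log(ep/j)$, and $d$ is given by either of the following:

* $d=p$;
* $d=s\log(ep/s)+\log n$, provided that $\|\beta^0\|_0\le s$, $1\le s\le p$, and $\lambda_j\ge(1+1/L)\tau_0\lambda_j^{BH}$ for all $j$.

Let $\mathrm{gap}$ be the smallest positive difference among $0,|\beta^0_1|,\dots,|\beta^0_p|$, with $\mathrm{gap}=\infty$ if $\beta^0=0$.

**Theorem 5.1.** Assume (A1), (A2), (S) and $d\le cn$. Then there are calibrated parameters with $|\gamma-\gamma_0|+|\tau-\tau_0|\lesssim d/n$, and
$$d_{TV}\big(\hat u_n,\hat u(\gamma,\tau)\big)\lesssim\frac dn,\qquad d_{TV}(\hat u_n,\hat u)\lesssim\frac{d^{3/2}}n+\frac d{n\,\mathrm{gap}^2}.$$

The first bound needs no condition on the signal strength. Both bounds pass to the patterns, and the first also bounds the error in the FDR. Appendix A.4 shows that the order $d/n$ is attained.

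Put $\eta=1/(8L)$, and let $\mathcal Q$ be the box $|\gamma/\gamma_0-1|,\,|\tau/\tau_0-1|\le2\eta$. The next two lemmas are proved in the Appendix.

**Lemma 5.2.** For $\kappa>0$ and $L\omega^2\le1/2$,
$$\mathbb E\big[(1+\psi_\kappa'(w))(1+v^4+V_\omega'(w)^4)\big]\lesssim1.$$
On this range, $\Gamma$ and $\mathcal T^2$ are Lipschitz in $(\kappa,\omega^2)$, and they tend to $\gamma_0$ and $\tau_0^2$ at the origin.

**Lemma 5.3.** For $(\gamma,\tau)\in\mathcal Q$, there are a $K$-Lipschitz field $\xi$ and a set $\mathcal G$ with $\mathbb Q_{\gamma,\tau}[t\notin\mathcal G]\le1/n$ such that
$$\mathbb E\big[\|u\|^2+k+\|Pt\|^2+\|\xi\|^2+\|\nabla\xi\|_F^2\big]\lesssim d.$$
For $t\in\mathcal G$ and $|a|\le\eta$, replacing $t$ by $t+a(t-\xi(t))$ changes neither $u$ nor $\langle t,u\rangle$.

Lemma 5.3 lets us change the noise level at a cost governed by $d$ instead of $p$. We use it with the following inequality, valid for a Lipschitz field and $|b|\operatorname{Lip}(\xi)\le1/2$:

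$$\phi_\tau(t+b\xi)\det(\mathbb I+b\nabla\xi)\ge\phi_\tau(t)\exp\big(-b\,\mathfrak d(\xi)-Kb^2(\|\xi\|^2+\|\nabla\xi\|_F^2)\big).\tag{15}$$

It follows from $\log\det(\mathbb I+N)\ge\operatorname{tr}N-\|N\|_F^2$ for $\|N\|\le1/2$.

**Lemma 5.4.** In Proposition 3.2, suppose that $\epsilon=L\omega_*^2\le1/2$. Put
$$\Delta_\sigma=\langle t,u\rangle-n\kappa\sigma^2,\qquad N_2=\frac1n\sum_iv_iV_{\omega_*}'(w_i)-\gamma.$$
Then
$$\frac{\pi(\zeta_0)}{\phi(\delta)}\,\mathcal D\ge(1-\|\bar v_I\|^2)\exp\Big(-\frac{\Delta_\sigma N_2+\|u\|^2N_2^2+L\Delta_\sigma^2/n}{\sigma^2}-4\epsilon\Big).$$

*Proof.* Since $\mathbb E[\zeta_i\mid w_i]=\omega_*V_{\omega_*}'(w_i)$, the mean $\bar x$ of $\pi$ satisfies $\bar x-\zeta_0=\delta+\|u\|N_2/\sigma$. Its variance $s_\pi^2$ is at most $1/(1-\epsilon)$, by the Brascamp–Lieb inequality. Regularity gives
$$\log\pi(x)\ge\log\pi(x')+(\log\pi)'(x')(x-x')-\tfrac{1+\epsilon}2(x-x')^2.$$
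Average over $x'$ with density $\pi$. The middle term has mean one, and the entropy is at most that of a Gaussian with variance $s_\pi^2$. Hence
$$\log\pi(x)\ge\log\phi(x-\bar x)-\tfrac\epsilon2(x-\bar x)^2-3\epsilon.$$
At $x=\zeta_0$, this bounds $\pi(\zeta_0)/\phi(\delta)$ by the stated exponential, with $3\epsilon$ in place of $4\epsilon$.

For $\mathcal D$, rotate $B$ so that all its columns but the first are orthogonal to $u$. The columns of $A_IB$ are then independent. All but the first have covariance $(\mathbb I-\bar v_I\bar v_I^T)/n$. The conditional negative log density of $\zeta^\perp$ has Hessian at most $1+\epsilon$. By the Cramér–Rao inequality, the first column therefore has covariance at least $(1+\epsilon)^{-1}$ times the same matrix.

The expected squared determinant is monotone in the second-moment matrix of each column. So $\mathcal D\ge(1-\|\bar v_I\|^2)/(1+\epsilon)$. ∎

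By (8), $f$ and $f'$ are bounded. Thus the integrand of (6) and the resulting lower bound for it are both continuous in $u$, for fixed $z,B,w,I$. The bound therefore extends to $u=0$.

*Proof of Theorem 5.1.*

*Step 1: calibration.* For $(\gamma,\tau)\in\mathcal Q$, define $(\kappa,\omega)$ by the last two equations of Definition 2.1. Lemma 5.3 gives $\kappa+\omega^2\lesssim d/n$. Also $\kappa>0$, since $k=p$ with positive probability. By Lemma 5.2, the continuous map $(\gamma,\tau)\mapsto(\Gamma,\mathcal T)(\kappa,\omega)$ takes values within $Kd/n$ of $(\gamma_0,\tau_0)$. Brouwer's theorem gives a fixed point.

Put $\mu=n\gamma\kappa$, $\Delta=\Delta_\tau$, and
$$\Xi(t)=d+\|u\|^2+k+\|\xi\|^2+\|\nabla\xi\|_F^2+(\|u\|^2-n\omega^2)^2+(k-\mu)^2+\Delta^2+\mathfrak d(\xi)^2.$$
By (2), (3) and Lemma 5.3, $\mathbb E\Xi\lesssim d$.

*Step 2: removing the random noise level.* Insert Lemma 5.4 in (7) and integrate over $\{t:u(t)\in\mathcal A\}$. For fixed $w$, the integrand is $\phi_\sigma(t)$ times a function of $(u,\langle t,u\rangle)$. When $|\sigma-\tau|\le c$, make the bi-Lipschitz substitution
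$$t\mapsto t+(\sigma/\tau-1)(t-\xi)=(\sigma/\tau)(t+b\xi),\qquad b=\tau/\sigma-1,$$
and keep only $t\in\mathcal G$. That function is unchanged, and (15) bounds the rest.

Write $N_1=\sigma^2-\tau^2$, $N_3=\|v_I\|^2/n$ and $\mathcal E=\{|N_1|+N_3\le c\}$. Then $b=-N_1/(2\tau^2)+O(N_1^2)$ and $\Delta_\sigma=\Delta-n\kappa N_1$. We obtain

$$\mathbb P[C^{1/2}\hat u_n\in\mathcal A]\ge\int_{\mathcal G\cap\{\Xi\le cn\}}\mathbf 1_{\mathcal A}(u)\,\frac{\mathbb P[|I|=k]}{\operatorname{Poi}_\mu(k)}\,\mathbb E_k[\mathbf 1_{\mathcal E}e^\Theta]\,\phi_\tau(t)\,dt,\tag{16}$$

where $\mathbb E_k$ conditions on $|I|=k$ and
$$\Theta=\frac{\mathfrak d(\xi)N_1}{2\tau^2}-\frac{\Delta N_2}{\tau^2}-K\Xi\,(N_1^2+N_2^2+1/n)-KN_3.$$

*Step 3: the two factors.* The count $|I|$ is binomial with mean $\mu_*=n\kappa\Gamma(\kappa,\omega_*)=\mu(1+x)$. By Lemma 5.2, $|x|\lesssim\sqrt\Xi/n$, so $|k-\mu_*|\lesssim\sqrt\Xi$. Bounding $\sum_{j<k}\log(1-j/n)$ from below by its integral gives
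$$\log\frac{\mathbb P[|I|=k]}{\operatorname{Poi}_\mu(k)}\ge-\frac{(k-\mu_*)^2}{n-\mu_*}+(k-\mu)x-kx^2\ge-\frac{K\Xi}n.$$

Let $g$ be either $v^2$ or $vV_{\omega_*}'(w)$. By Lemma 5.2, it has bounded second moment given either value of $\iota$. Moreover,
$$\mathbb E_k\frac1n\sum_ig_i=\mathbb Eg+\frac{k-\mu_*}n\big(\mathbb E[g\mid\iota=1]-\mathbb E[g\mid\iota=0]\big).$$
Here $\mathbb Eg$ is $\mathcal T^2(\kappa,\omega_*)$ or $\Gamma(\kappa,\omega_*)$. Consequently, for $j=1,2$,
$$|\mathbb E_kN_j|\lesssim\sqrt\Xi/n,\qquad\mathbb E_kN_j^2\lesssim1/n,\qquad\mathbb E_kN_3\lesssim k/n.$$
For large $K$, we have $1+\Theta\le0$ outside $\mathcal E$. So $\mathbb E_k[\mathbf 1_{\mathcal E}e^\Theta]\ge1+\mathbb E_k\Theta\ge1-K\Xi/n$.

By (16) and Markov's inequality,
$$\mathbb P[C^{1/2}\hat u_n\in\mathcal A]\ge\mathbb Q_{\gamma,\tau}[u\in\mathcal A]-Kd/n$$
for every $\mathcal A$. Taking complements proves the first bound.

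*Step 4: the classical limit.* We may assume that $d^{3/2}\le n$. The substitution of Step 2 with $\sigma=\tau_0$, together with (2) and (15), gives
$$d_{TV}\big(\hat u(\gamma,\tau),\hat u(\gamma,\tau_0)\big)\lesssim d^{3/2}/n.$$
To change $\gamma$, use the identity $u_{\gamma_0}(t+(\gamma_0-\gamma)u_\gamma(t))=u_\gamma(t)$ and apply (15) to the field $u_\gamma$. The cost has the same order.

Finally, in the original coordinates, $J_\lambda(\theta+u)-J_\lambda(\theta)=J_\lambda'(\beta^0;u)$ whenever $\|u\|<\sqrt n\,\mathrm{gap}/2$. By convexity, $\hat u=\hat u(\gamma_0,\tau_0)$ when the latter lies in this ball. Markov's inequality completes the proof. ∎

## 6. Discussion

Under Gaussian designs, the description of the SLOPE pattern changes as the dimension grows. The limit of [1] remains valid for $d=o(n^{2/3})$ when the clusters of $\beta^0$ are sufficiently separated. After calibration, the Gaussian model is valid for $d=o(n)$. When $p\asymp n$, it still identifies which events have vanishing probability, and the factor (9) gives the probabilities of the others.

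Theorem 4.1 gives no rate. The regime $p\gg n$ with $s\log(p/s)\asymp n$ is covered only by the nonvanishing bound of Theorem 5.1. Non-Gaussian designs would need a replacement for Proposition 3.2.

## References

1. I. Hejný, J. Wallin, M. Bogdan. Weak pattern convergence for SLOPE and its robust versions. arXiv:2303.10970.
2. I. Hejný, J. Wallin, M. Bogdan, M. Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.
3. I. Hejný, J. Wallin, M. Bogdan. Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.
4. I. Hejný, G. Bonaccolto, P. Kremer, S. Paterlini, M. Bogdan, J. Wallin. Asymptotic theory for graphical SLOPE: precision estimation and pattern convergence. arXiv:2604.12771.
5. M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.
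6. K. Knight, W. Fu. Asymptotics for lasso-type estimators. *Ann. Statist.*, 2000.
7. W. Su, E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 2016.
8. P. Bellec, G. Lecué, A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
9. U. Schneider, P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. *JMLR*, 2022.
10. N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
11. D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. arXiv:1310.7320.
12. C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory*, 2018.
13. Z. Bu, J. Klusowski, C. Rush, W. Su. Algorithmic analysis and statistical estimation of SLOPE via approximate message passing. *IEEE Trans. Inform. Theory*, 2021.
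14. M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. arXiv:2007.13716.
15. P. Bellec, Y. Shen, C.-H. Zhang. Asymptotic normality of robust M-estimators with convex penalty. arXiv:2107.03826.
16. T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
17. Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. arXiv:1401.4425.
18. C. Field. Small sample asymptotic expansions for multivariate M-estimates. *Ann. Statist.*, 1982.
19. K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
20. P. Bellec, C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. arXiv:1811.04121.

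## A. Appendix

We return to the original coordinates, so $u=\hat u(\gamma,\tau)$, $b=\theta+u$ and $z=W-\gamma Cu\in\partial J_\lambda(b)$.

### A.1 Proof of Proposition 2.2

First suppose that $\gamma,\tau\asymp1$. Since $|z_j|\le L$, comparison with an independent copy $W'$ gives
$$\operatorname{Var}(W_j-z_j)\ge\tfrac12\mathbb E(|W_j-W_j'|-2L)_+^2\gtrsim1.$$
By the Poincaré inequality,

$$\mathbb E\|u\|^2\gtrsim n,\qquad\mathbb Ek\gtrsim n.\tag{17}$$

For given $(\kappa,\omega)$, set $(\gamma,\tau)=(\Gamma,\mathcal T)(\kappa,\omega)$. We need a common zero of the continuous functions
$$F_1=\mathbb Ek/n-\gamma\kappa,\qquad F_2=\mathbb E[u^TCu]/n-\omega^2.$$
For the three losses, $\psi_\kappa(w)$ is the projection of $w/\kappa'$ onto a fixed interval with zero in its interior. Here $\kappa'=\kappa$ for the quantile loss and $\kappa'=1+\kappa$ otherwise.

For $\omega\ge1$ we have $\tau/\gamma\lesssim\omega$. This is immediate for the quadratic loss. For the other two, it follows from $\gamma\gtrsim\min(1/\kappa',1/\omega)$ and $\tau\lesssim\min(1,\omega/\kappa')$.

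Suppose that $F_1=0$, $F_2\ge0$ and $\omega\ge1$. Then
$$\frac{\mathbb EJ_\lambda(b)-J_\lambda(\theta)}n\le\frac{\mathbb E\langle z,u\rangle}n\le\kappa\tau^2-\gamma\omega^2=\mathbb E[v(\varepsilon_1-e)]\le\mathbb E\rho(\varepsilon_1).$$
So $\mathbb E\|b\|_1\lesssim n$. Since $\langle z,b\rangle\ge0$, for every $x\ge0$ we have

$$\gamma b^TCb\le x\tau\|b\|_1+\|(|W|-x\tau)_+\|\,\|b\|+\gamma\theta^TCb.\tag{18}$$

Put $\varrho^2=\mathbb E\|b\|^2/n$. Then $\tau/\gamma\lesssim\omega\lesssim1+\varrho$, and (18) gives
$$\varrho^2\lesssim(1+\varrho)(x+e^{-x^2/4}\varrho)+\varrho.$$
Taking $x$ to be a large constant shows that $\omega<M$ for a constant $M>1$.

Now restrict to $\omega\in[0,M]$. As $\kappa\to0$, we have $\gamma,\tau\asymp1$ and $\gamma\kappa\to0$, so $F_1>0$ by (17). As $\kappa\to\infty$, we have $\gamma,\tau\to0$ and $\gamma\kappa\to1$. By (1) and (18) with $x=0$,
$$k\lesssim\|z\|^2\lesssim\|W\|^2+\gamma^2\|\theta\|^2,$$
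so $F_1<0$. These limits are uniform in $n$ and $\omega$. Finally, $F_2>0$ at $\omega=0$.

Project $(\kappa+F_1,\omega+F_2)$ onto a suitable rectangle $[\kappa_-,\kappa_+]\times[0,M]$, and apply Brouwer's theorem. At a fixed point, the signs at $\kappa_\pm$ force $F_1=0$. The choice of $M$ then forces $F_2=0$. By compactness $\gamma,\tau\asymp1$, and (17) bounds $\omega$ from below. ∎

### A.2 Proof of Lemma 5.2

We have $\operatorname{Var}(\zeta\mid w)=1-\omega^2V_\omega''(w)$. By the Cramér–Rao and Brascamp–Lieb inequalities, this variance lies between $(1+L\omega^2)^{-1}$ and $(1-L\omega^2)^{-1}$. Hence $|V_\omega''|\le2L$. It follows that
$$1=\int f_\omega(w-x)\,dw\ge e^{-Lx^2}\,\mathbb Ee^{xV_\omega'(w)},$$
so each moment of $V_\omega'(w)$ is bounded. Also $\mathbb Ev^6\lesssim1$, by (A2).

Integration by parts gives
$$\mathbb E[\psi_\kappa'v^4]=\tfrac15\mathbb E[v^5V_\omega'],\qquad\mathbb E[\psi_\kappa'g]=\mathbb E[v(gV_\omega'-g')]\quad\text{for }g=1+V_\omega'^4.$$
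Hölder's inequality now proves the moment bound. By (4) and the heat equation,
$$\partial_\kappa\Gamma=-\mathbb E[v\psi_\kappa'V_\omega'],\qquad\partial_\kappa\mathcal T^2=-2\mathbb E[v^2\psi_\kappa'],$$
$$\partial_{\omega^2}\Gamma=\tfrac12\int\psi_\kappa'f_\omega'',\qquad\partial_{\omega^2}\mathcal T^2=\tfrac12\int\psi_\kappa^2f_\omega''.$$
These derivatives are bounded, because $|f_\omega''|\le(2L+V_\omega'^2)f_\omega$. The limits at the origin follow by dominated convergence. ∎

### A.3 Proof of Lemma 5.3

If $p\lesssim d$, take $\xi(t)=t$ and $\mathcal G=\mathbb R^p$. The bounds follow from $\|z\|^2\le\|\lambda\|^2\lesssim p$.

Now consider the sparse case of (S). Put $\ell(j)=j\log(ep/j)$, which increases on $[1,p]$. We have
$$\lambda_j^2\asymp\log(ep/j),\qquad\sum_{i\le j}\lambda_i^2\lesssim\ell(j),\qquad\tau\lambda_j^{BH}\le(1-3\eta)\lambda_j.$$

*The noise.* Let $N^2=\sum_j(|W|_{(j)}-\tau\lambda_j^{BH})_+^2$. The number of $i$ with $|W_i|>\tau(\lambda_j^{BH}+x)$ has mean at most $q_0je^{-x^2/2}$. By the Hermite expansion, the correlation of two such indicators is at most $C_{il}^2$. Since $\sum_lC_{il}^2\le L$, the variance of the count is at most $L$ times its mean. Chebyshev's inequality gives
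$$\mathbb P\big[|W|_{(j)}>\tau(\lambda_j^{BH}+x)\big]\lesssim e^{-x^2/2}/j.$$
Hence $\mathbb EN^2\lesssim\log(ep)\le d$.

*Error and support.* As in [8], assigning the $s$ largest weights to a set containing the support $S$ of $\theta$ gives
$$\langle z,u\rangle\ge J_\lambda(\theta+u)-J_\lambda(\theta)\ge J_\lambda(u)-2\Big(\sum_{j\le s}\lambda_j^2\Big)^{1/2}\|u\|.$$
Also $\langle W,u\rangle\le J_\lambda(u)+N\|u\|$. Since $\gamma u^TCu=\langle W-z,u\rangle$, it follows that
$$M:=N+\gamma\|Cu\|\lesssim N+\sqrt d.$$
For every $l$,

$$\sum_{j\le l}|z|_{(j)}\le(1-3\eta)\Lambda_l+M\sqrt l.\tag{19}$$

Taking $l=\hat s$ gives $\ell(\hat s)\lesssim M^2$. The directions of the cell are supported on $\operatorname{supp}b$, so
$$\|Pt\|^2\lesssim\|u\|^2+\|z_{\operatorname{supp}b}\|^2\lesssim M^2.$$
This bounds the first three moments in the lemma.

*The good set.* Let $\mathcal G=\{M^2\le Kd\}$. Since $N$ is Lipschitz in $W$, Gaussian concentration gives $\mathbb P[\mathcal G^c]\le1/n$ for large $K$.

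Let $l_0$ be the least integer with $\ell(l_0)\ge K'd$. If there is none in $[1,p]$, then $p\lesssim d$, a case already treated. Otherwise $\ell(l_0)\asymp d$. For large $K'$, we have $l_0\ge s$, and (19) gives

$$\sum_{j\le l}|z|_{(j)}\le(1-2\eta)\Lambda_l\qquad\text{on }\mathcal G,\text{ for }l\ge l_0.\tag{20}$$

In particular, on $\mathcal G$ we have $\hat s<l_0$, and $|z_i|\ge\lambda_{l_0}$ on $\operatorname{supp}b$.

*The field.* Let $\chi$ be the odd function that vanishes on $[0,(1-\eta)\lambda_{l_0}]$, is the identity on $[\lambda_{l_0},\infty)$, and is linear in between. Put $z_i^\circ=z_i$ for $i\in S$ and $z_i^\circ=\chi(z_i)$ otherwise. Define
$$\xi=C^{-1/2}(\gamma Cu+z^\circ).$$
This field is $K$-Lipschitz in $t=C^{-1/2}W$. The set $E=S\cup\{i:|z_i|\ge(1-\eta)\lambda_{l_0}\}$ satisfies
$$|E|\le s+\#\{i:|W_i|>\tau\lambda_{l_0}^{BH}\}+\|\gamma Cu\|^2/(2\eta\lambda_{l_0})^2,$$
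so $\mathbb E|E|\lesssim l_0$. By the majorization in (1),
$$\|z^\circ\|^2\le\sum_{j\le|E|}\lambda_j^2\lesssim\ell(l_0)+|E|\lambda_{l_0}^2.$$
Also $\operatorname{rank}\nabla\xi\le k+|E|$. These facts give the remaining moment bounds.

*Invariance.* Let $t\in\mathcal G$, $|a|\le\eta$ and $z'=z+a(z-z^\circ)$. The coordinates in $S\cup\operatorname{supp}b$ do not move. Those that move stay at most $\lambda_{l_0}$ in absolute value.

For $l\le l_0$, any $l$ coordinates, $j$ of them unmoved, have absolute sum at most $\Lambda_j+(l-j)\lambda_{l_0}\le\Lambda_l$. For $l>l_0$, the same bound follows from (20) and $|z_i'|\le(1+\eta)|z_i|$. By (1), $z'\in\partial J_\lambda(b)$, so $u$ is unchanged. Since $u$ is supported on $S\cup\operatorname{supp}b$, the product $\langle t,u\rangle$ is also unchanged. ∎

### A.4 The error of the uncorrected model

Take the quadratic loss, $C=\mathbb I$, standard normal errors, $2\le p\le n/2$, and any weights. Let $\beta^0=x(p,p-1,\dots,1)$. We show that, for large $x$,
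$$d_{TV}\big(\hat u_n,\hat u(\gamma,\tau)\big)\gtrsim p/n,$$
uniformly over any prescribed compact set of pairs $(\gamma,\tau)\in(0,\infty)^2$.

As $x\to\infty$, the penalty in both problems may be replaced by $\langle\lambda,u\rangle$, with probability tending to one. Rotate so that $\lambda$ is parallel to the first axis, and let $u'$ denote the remaining coordinates. In the Gaussian model, $\|u'\|^2$ is a constant times $\chi^2_{p-1}$.

Let $A'$ consist of the last $p-1$ columns of $A$. The coordinate $\hat u_{n,1}$ depends only on the projections of $\varepsilon$ and the first column onto the orthogonal complement of the range of $A'$. It is therefore independent of $A'$. Given both,
$$\hat u_n'\sim\mathcal N\big(0,(1+\hat u_{n,1}^2/n)(A'^TA')^{-1}\big).$$
Consequently
$$\|\hat u_n'\|^2\overset d=(n+\hat u_{n,1}^2)\,\chi^2_{p-1}/\chi^2_{n-p+2},$$
with three independent factors.

The characteristic function $\varphi_\nu$ of $\log\chi_\nu^2$ satisfies
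$$|\varphi_\nu(x)|^{-2}=\prod_{j\ge0}\Big(1+\frac{x^2}{(\nu/2+j)^2}\Big).$$
Hence $|\varphi_{p-1}(\sqrt p)|\ge c$ and $|\varphi_{n-p+2}(\sqrt p)|\le(1+2p/n)^{-1/2}$. The two characteristic functions of $\log\|u'\|^2$ thus differ by at least $cp/n$ at $\sqrt p$, which proves the claim.

So the order $d/n$ in Theorem 5.1 is attained for $d=p$. When $p\asymp n$, a correction such as (9) is necessary in general.
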